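\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\IG}{\mathbf{IG}}
\newcommand{\vmip}{\vartheta_{MIP}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}

\title{On elementary proofs of integrality gap results\\ for convex mixed-integer programs}
\author{Claude}
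\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kocuk and Mor\'an Ram\'irez that characterizes almost rational polyhedral sets and bounds their integrality gap. The original proof relies on the polyhedrality of maximal $S$-free convex sets, on structural results for integer hulls of convex sets, and on proximity and sensitivity theorems. Our proof uses only textbook convexity and the rounding of coefficients in conic combinations. We also determine, with a single rounding step, the smallest coefficients of a polygon that contains a disk and has the same integer points. This replaces the vertex computation in the original proof of that result.
\end{abstract}

\section{Introduction}

\subsection{Integrality gaps and polyhedral relaxations}

Let $\cS\subseteq\rr^n$ be convex, let $\alpha\in\rr^n$ and let $n=n_1+n_2$. The associated \emph{convex mixed-integer program} (MIP) and its \emph{continuous relaxation} have the values
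\[
\vmip(\cS)=\inf\{\alpha^Tx : x\in\cS\cap(\zz^{n_1}\times\rr^{n_2})\},\qquad
\vartheta(\cS)=\inf\{\alpha^Tx : x\in\cS\}.
\]
When the first value is finite, $\IG(\cS)=\vmip(\cS)-\vartheta(\cS)$ is called the \emph{integrality gap}. We assume throughout that the MIP is feasible. Except in Section~\ref{sec:cones}, all variables are integer, that is, $n_2=0$.

For a polyhedron with an integral constraint matrix, Cook, Gerards, Schrijver and Tardos~\cite{CGST} bound the gap in terms of the subdeterminants of that matrix. For a general convex set the gap can be infinite. Kocuk and Mor\'an Ram\'irez~\cite{KM} prove three theorems about the convex case. The one that we take as their main theorem, \cite[Theorem~4]{KM}, characterizes the \emph{almost rational polyhedral} sets and extends the subdeterminant bound to a class of them. Of the other two, \cite[Theorem~5]{KM} shows that the subdeterminant bound is necessarily weak for a large disk, and \cite[Theorem~2]{KM} treats sets with a full-dimensional recession cone.

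The proof of the main theorem in~\cite{KM}, which is the only one we know, draws on three bodies of work. The forward implication uses results of Dey and Mor\'an on integer hulls and thin sets~\cite[Theorem~6 and Lemma~13]{DM}. The gap bound uses both a proximity theorem and a sensitivity theorem from~\cite{CGST}. The converse implication uses the polyhedrality of maximal $S$-free convex sets~\cite{MD}, which extends results of Lov\'asz~\cite{Lov} and of Basu, Conforti, Cornu\'ejols and Zambelli~\cite{BCCZ}. The shortest route to that polyhedrality theorem known to us is due to Averkov~\cite{Ave}; it combines Doignon's theorem~\cite{Doi} with a compactness argument.

\subsection{Our results}

The theorems below are those of~\cite{KM}. Our contribution lies in the proofs, which use none of the results just listed.

\begin{itemize}
\item {\bf Almost rational polyhedral sets} (Section~\ref{sec:arp}): We prove all parts of the main theorem (see Theorem~\ref{thm:main}). The key observation is that the integer points to be cut off lie on finitely many affine subspaces that miss $\cS$, so that ordinary separation suffices (see Lemma~\ref{lem:flats}). From~\cite{KM} we keep the idea of enclosing $\cS$ in a parallel relaxation of its integer hull, the division of the unwanted points into slabs, and the tilting of inequalities. For the gap bound we use the conic decomposition of~\cite{CGST}, but round its coefficients \emph{strictly} down. This produces an integer point of $\cS$ directly, with no sensitivity analysis.

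\item {\bf Polyhedral approximations of a disk} (Section~\ref{sec:disk}): We prove the exact threshold $\lceil R/2\rceil$ for the coefficients (see Theorem~\ref{thm:disk}). The polygon and the test point $(R,1)$ come from~\cite{KM}, where all vertices of the polygon are computed and their norms compared. We instead write down a violated inequality for each integer point outside the disk.
\end{itemize}

For completeness, Section~\ref{sec:cones} covers the remaining theorem. Its original proof is already elementary, and there we only condense the argument.

\subsection{Notation and basic facts}

We write $\ri(X)$ and $\rec(X)$ for the relative interior and the recession cone of a convex set $X$. Its \emph{integer hull} is $\conv(X\cap\zz^n)$. For a matrix $A$, let $\Delta_k(A)$ be the maximum absolute value of a $k\times k$ minor, with $\Delta_0(A)=1$. We use the following standard facts.

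\begin{itemize}
\item[(F1)] A nonempty polyhedron is the sum of a polytope and its recession cone. A rational polyhedral cone is generated by finitely many integral vectors~\cite[Chapters~7 and~8]{Sch}.

\item[(F2)] If a closed convex set contains a half-line, then the direction of the half-line belongs to its recession cone~\cite[Theorem~8.3]{Roc}. Hence $X\subseteq Y$ implies $\rec(X)\subseteq\rec(Y)$ for nonempty closed convex sets.

\item[(F3)] If an affine subspace $W$ misses a nonempty convex set $X$, then there is a pair $(c,d)\in\rr^n\times\rr$ with $c^Tx=d$ on $W$ and $c^Tx<d$ on $\ri(X)$. The latter condition implies $c^Tx\le d$ on $X$~\cite[Theorems~11.2 and~6.3]{Roc}.

\item[(F4)] Let $M$ be an integral matrix with $n$ columns and rank $n$. Every point of $C=\{u: Mu\ge0\}$ is a nonnegative combination of at most $n$ vectors $u\in C\cap\zz^n$ with $\|u\|_\infty\le\Delta_{n-1}(M)$. (Apply Carath\'eodory's theorem to the extreme rays of the pointed cone $C$. Each of them solves $n-1$ independent equations from $Mu=0$, so Cramer's rule gives a generator whose entries are signed minors of order $n-1$.)
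\end{itemize}

We also use the following passage from distances to gaps. Suppose that every $x\in\cS$ is within distance $D$ of a feasible point of the MIP, in a norm with dual norm $\|\cdot\|_*$. Then $\vmip(\cS)\le\alpha^Tx+D\|\alpha\|_*$ for all $x\in\cS$, and therefore
\begin{equation}\label{eq:gap}
\IG(\cS)\le D\|\alpha\|_*.
\end{equation}

\section{The integrality gap of two classes of convex sets}

\subsection{Almost rational polyhedral sets}\label{sec:arp}

We first recall the notions used in~\cite{KM}.

\begin{dfn}\label{dfn:arp}
A convex set $\cS$ is \emph{almost rational polyhedral} if there are polyhedra $\cP=\{x: Ax\le b\}$ and $\cP^\nu=\{x: A^\nu x\le b^\nu\}$, $\nu\ge1$, such that $\cS\subseteq\cP$, the cone $\rec(\cP)$ is rational, $(A^\nu,b^\nu)\to(A,b)$, and
\[
\rec(\cP^\nu)=\rec(\cP),\qquad \cP^\nu\cap\zz^n=\cS\cap\zz^n\qquad\text{for all }\nu\ge1.
\]
\end{dfn}

A closed convex set $\cS$ is \emph{thin} if, for every $\alpha$, we have $\vartheta(\cS)=-\infty$ exactly when $\alpha^Tr<0$ for some $r\in\rec(\cS)$. It has the \emph{finiteness property} if, for every $\alpha$, $\vmip(\cS)>-\infty$ implies $\vartheta(\cS)>-\infty$.

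The next lemma takes the place of the theory of maximal $S$-free sets. It is close to the case of rational recession cones treated by Dey and Wolsey~\cite{DW}, and factoring out common recession directions is a familiar step in that theory (see~\cite[Section~2]{BCCZ}). Here \emph{every} recession direction of $X$ is one of $\cS$, which makes the argument very short.

\begin{lem}\label{lem:flats}
Let $\cS$ be a nonempty convex set and let $X$ be a nonempty rational polyhedron with $\rec(X)\subseteq\rec(\cS)$ and $\cS\cap X\cap\zz^n=\emptyset$. Then $X\cap\zz^n$ is covered by finitely many hyperplanes $\{x: c^Tx=d\}$ such that $c^Tx<d$ on $\ri(\cS)$.
\end{lem}

\begin{proof}
Write $X=T+\cone\{r_1,\dots,r_k\}$ with $T$ a polytope and $r_j\in\zz^n$, and let $L$ be the linear span of the $r_j$. For $z\in X\cap\zz^n$, the affine subspace $z+L$ misses $\cS$. Indeed, if $z+\sum_j\lambda_jr_j\in\cS$, then raising each $\lambda_j$ to a nonnegative integer gives a point of $\cS\cap X\cap\zz^n$.

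Since $L$ is rational, it is the kernel of an integral matrix $B$. The subspace $z+L$ is determined by $Bz$, which is an integer point of the bounded set $B(X)=B(T)$. So only finitely many such subspaces occur, and we apply (F3) to each of them.
\end{proof}

We now state and prove the main theorem.

\begin{thm}[{\cite[Theorem~4]{KM}}]\label{thm:main}
Let $\cS\subseteq\rr^n$ be a closed convex set with $\cS\cap\zz^n\ne\emptyset$.
\begin{enumerate}
\item If $\cS$ is almost rational polyhedral, then $\rec(\cS)$ is a rational polyhedral cone, and $\cS$ is thin and has the finiteness property.
\item If $\cS$ has the finiteness property and a rational polyhedral integer hull, then $\cS$ is almost rational polyhedral.
\item Suppose that Definition~\ref{dfn:arp} holds with $A^\nu=A$ for all $\nu$, where $A$ is integral. Put $\Delta=\Delta_{n-1}(A)$ if $\rank(A)=n$, and $\Delta=\max_{0\le k\le\rank(A)}\Delta_k(A)$ otherwise. Then every point of $\cP$ is within $\ell_\infty$-distance $n\Delta$ of a point of $\cS\cap\zz^n$, and
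\[
\IG(\cS)\le n\|\alpha\|_1\Delta.
\]
\end{enumerate}
\end{thm}

\begin{proof}\leavevmode
\begin{enumerate}
\item Fix $z\in\cS\cap\zz^n$ and integral generators $r_1,\dots,r_k$ of $\rec(\cP)=\rec(\cP^1)$. For each $j$,
\begin{equation}\label{eq:rays}
z+\zz_+r_j\subseteq\cP^1\cap\zz^n=\cS\cap\zz^n.
\end{equation}
By convexity and (F2), each $r_j$ lies in $\rec(\cS)$. As $\cS\subseteq\cP$, it follows that $\rec(\cS)=\rec(\cP)$. If $\vartheta(\cS)=-\infty$, then $\vartheta(\cP)=-\infty$, so $\alpha^Tr_j<0$ for some $j$ by (F1). Hence $\cS$ is thin, the other implication in that definition being immediate. For the same $j$, \eqref{eq:rays} gives $\vmip(\cS)=-\infty$, which proves the finiteness property.

\item Write the integer hull as $\hat\cQ=\{x: g_i^Tx\le\hat h_i,\ i=1,\dots,m\}$ with integral data. The finiteness property for $\alpha=-g_i$ provides integers $h_i$ such that
\[
\hat\cQ\subseteq\cS\subseteq\cQ:=\{x: g_i^Tx\le h_i,\ i=1,\dots,m\}.
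\]
The polyhedra $\hat\cQ$ and $\cQ$ have the same recession cone $\K$. By (F2), so does every closed convex set between them, including $\cS$.

The slab $X_i=\{x\in\cQ: g_i^Tx\ge\hat h_i+1\}$ contains no integer point of $\cS$. If it is nonempty, then $\rec(X_i)\subseteq\K$, and we let $H_i$ be the finite set of pairs $(c,d)$ given by Lemma~\ref{lem:flats}. Otherwise we let $H_i=\emptyset$. For $t\ge0$, define
\begin{equation}\label{eq:Pt}
\cP(t)=\bigl\{x\in\cQ:\ (c^Tx-d)+t\,(g_i^Tx-\hat h_i)\le0\ \text{ for all } i \text{ and all }(c,d)\in H_i\bigr\}.
\end{equation}
The first bracket is nonpositive on $\cS$, and both are nonpositive on $\hat\cQ$. Thus $\cS\subseteq\cP(0)$ and $\hat\cQ\subseteq\cP(t)\subseteq\cQ$, so $\rec(\cP(t))=\K$ for all $t\ge0$.

An integer point $z\in\cQ\setminus\hat\cQ$ lies in some $X_i$, and so $c^Tz=d$ for some $(c,d)\in H_i$. At $z$, the corresponding left-hand side in~\eqref{eq:Pt} is at least $t$. Hence $\cP(t)\cap\zz^n=\hat\cQ\cap\zz^n=\cS\cap\zz^n$ for $t>0$. The polyhedra $\cP=\cP(0)$ and $\cP^\nu=\cP(1/\nu)$ therefore satisfy Definition~\ref{dfn:arp}.

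\item Fix $x\in\cP$ and $z\in\cS\cap\zz^n$. Form a matrix $M$ from $A$ by appending the rows of the identity matrix if $\rank(A)<n$, and then changing signs of rows so that $M(x-z)\ge0$. Then $M$ has rank $n$ and $\Delta_{n-1}(M)\le\Delta$. By (F4),
\[
x-z=\sum_{j=1}^k\lambda_ju_j,\qquad k\le n,\quad \lambda_j>0,\quad u_j\in\zz^n,\quad Mu_j\ge0,\quad \|u_j\|_\infty\le\Delta.
\]
Write $\lambda_j=\mu_j+f_j$ with $\mu_j\in\zz_+$ and $0<f_j\le1$. The integer point
\[
w=z+\sum_j\mu_ju_j=x-\sum_jf_ju_j
\]
satisfies $\|x-w\|_\infty\le n\Delta$. Let $a_i^T$ be a row of $A$. If $a_i^Tu_j\le0$ for all $j$, then $a_i^Tw\le a_i^Tz\le b_i^\nu$ for every $\nu$. Otherwise some $a_i^Tu_j$ is positive, and all of them are nonnegative because $Mu_j\ge0$. In that case $a_i^Tw<a_i^Tx\le b_i$, so $a_i^Tw\le b_i^\nu$ for all large $\nu$. Thus $w\in\cP^\nu\cap\zz^n=\cS\cap\zz^n$ for large $\nu$, and~\eqref{eq:gap} gives the bound on $\IG(\cS)$.\qedhere
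\end{enumerate}
\end{proof}

\begin{exm}
For the set $\cS=\{x\in\rr^2_+: x_1x_2\ge1\}$ considered in~\cite{KM}, we have $\hat\cQ=\{x: x_1,x_2\ge1\}$ and may take $\cQ=\rr^2_+$. The slabs are the two nonnegative half-axes, and Lemma~\ref{lem:flats} returns the two coordinate axes. With $(c,d)=(-e_i,0)$, formula~\eqref{eq:Pt} gives $\cP^\nu=\{x: x_1,x_2\ge1/(\nu+1)\}$.
\end{exm}

\begin{rem}
Read literally, Definition~\ref{dfn:arp} allows inequalities that tend to $0\le0$. One could then obtain part~(ii) by adding the inequalities of $\hat\cQ$, multiplied by $1/\nu$, to those of $\cQ$, although the resulting sets would in general not approach $\cP$. Our construction does not rely on this: it gives $\cP^\nu\to\cP$ as sets, in the sense of Painlev\'e--Kuratowski. Indeed, every cluster point of a sequence $x^\nu\in\cP^\nu$ lies in $\cP$. Conversely, let $x\in\cP$, $y\in\ri(\cS)$ and $0<\epsilon\le1$. The point $(1-\epsilon)x+\epsilon y$ lies in $\cQ$ and makes every first bracket in~\eqref{eq:Pt} negative, so it belongs to $\cP^\nu$ for all large $\nu$.
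\end{rem}

\begin{rem}
Theorem~\ref{thm:main} spells out conventions that are not repeated in the statement of~\cite[Theorem~4]{KM}. Feasibility is part of the standing assumption there that the optimal value is finite. The bound is written there with $\Delta_{n-1}(A)$, which presupposes an integral matrix of rank $n$, just as in the linear case. Without integrality one could scale the system down. Without the rank condition, the set $\{x\in\rr^3: \pm x_1\le1/2\}$ would be a counterexample, since it has $\Delta_2(A)=0$ and gap $1/2$ for $\alpha=e_1$. The second value of $\Delta$ in part~(iii) covers such matrices.
\end{rem}

\subsection{Sets with full-dimensional recession cones}\label{sec:cones}

In this subsection $n_2$ is arbitrary. Let $\K$ be a full-dimensional closed convex cone with dual cone $\K_*$. Its \emph{wideness parameter}~\cite{KM} is
\[
\Psi=\max_{d\in\K,\ \|d\|_2=1}\ \ \min_{f\in\K_*,\ \|f\|_2=1} f^Td,
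\]
where we read $1/\Psi=0$ if $\K=\rr^n$. Taking $d$ in the interior of $\K$ shows that $\Psi>0$.

\begin{thm}[{\cite[Theorem~2]{KM}}]
Let $\cS$ be a convex set whose recession cone $\K$ is closed and full-dimensional, and let $D=\frac{\sqrt{n_1}}2\left(\frac1\Psi+1\right)$. Every $x\in\cS$ is within Euclidean distance $D$ of a point of $\cS\cap(\zz^{n_1}\times\rr^{n_2})$, and $\IG(\cS)\le D\|\alpha\|_2$.
\end{thm}

\begin{proof}
Let $d$ attain $\Psi$ and put $\rho=\sqrt{n_1}/2$. Round the first $n_1$ coordinates of $x+(\rho/\Psi)d$ to nearest integers. The result is $x'=x+(\rho/\Psi)d+e$ with $\|e\|_2\le\rho$, so $\|x'-x\|_2\le D$. Every unit vector $f\in\K_*$ satisfies $f^T(x'-x)\ge\rho-\rho=0$. Hence $x'-x\in(\K_*)_*=\K$ and $x'\in\cS$. Now apply~\eqref{eq:gap}.
\end{proof}

\section{Polyhedral approximations of a disk}\label{sec:disk}

Let $\cB_R=\{x\in\rr^2:\|x\|_2\le R\}$. The next theorem shows that the subdeterminant bound grows linearly in $R$ for every polygon that contains $\cB_R$ and has the same integer points.

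\begin{thm}[{\cite[Theorem~5]{KM}}]\label{thm:disk}
Let $R$ be a positive integer. Among the polyhedra $\cP=\{x\in\rr^2: Ax\le b\}$, with $A$ integral and $b$ real, that satisfy $\cB_R\subseteq\cP$ and $\cP\cap\zz^2=\cB_R\cap\zz^2$, the minimum of $\Delta_1(A)$ is $\lceil R/2\rceil$. For a suitable minimizer,
\[
\IG(\cB_R)\le\IG(\cP)\le2\lceil R/2\rceil\,\|\alpha\|_1.
\]
\end{thm}

\begin{proof}
Let $N=\lceil R/2\rceil$, and let $\cP\supseteq\cB_R$ be defined by the inequalities $a^Tx\le R\|a\|_2$ for all $a\in\zz^2$ with $\|a\|_\infty=N$. We show that every $z\in\zz^2$ with $\|z\|_2^2\ge R^2+1$ violates one of them. By symmetry, assume $z_1\ge z_2\ge0$. If $z_1>R$, take $a=(N,0)$. Otherwise $z_2\ge1$, and so $1/2\le Nz_2/z_1\le N$. Take $a=(N,k)$ with $k=\lfloor Nz_2/z_1+1/2\rfloor$. Then $1\le k\le N$ and
\[
|Nz_2-kz_1|\le z_1/2\le N<\|a\|_2.
\]
Lagrange's identity gives
\[
(a^Tz)^2=\|a\|_2^2\|z\|_2^2-(Nz_2-kz_1)^2>\|a\|_2^2(R^2+1)-\|a\|_2^2=R^2\|a\|_2^2.
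\]
Since $a^Tz>0$, we obtain $z\notin\cP$. Thus $\cP$ and $\cB_R$ have the same integer points, and $\IG(\cB_R)\le\IG(\cP)$ because $\cB_R\subseteq\cP$. Theorem~\ref{thm:main}(iii), applied with $\cS=\cP^\nu=\cP$, gives $\IG(\cP)\le2N\|\alpha\|_1$.

For the lower bound, any admissible polyhedron has an inequality that is valid for $\cB_R$ and cuts off $(R,1)$. Its normal $a\in\zz^2$ satisfies $Ra_1+a_2>R\|a\|_2$, which forces $a_2\ge1$. Squaring and dividing by $a_2$ gives $2Ra_1>(R^2-1)a_2\ge R^2-1$. By integrality $2Ra_1\ge R^2$, and so $a_1\ge\lceil R/2\rceil$.
\end{proof}

\section{Concluding Remarks}

Each part of Theorem~\ref{thm:main} comes from moving an integer point along integral generators of a cone. The theory of maximal $S$-free sets must deal with irrational recession directions, but such directions play no role here, because the slabs $X_i$ are rational and recede only in directions in which $\cS$ does. That theory does give something our argument does not, namely a bound on the number of hyperplanes per slab that depends only on the dimension~\cite{MD,Ave}. The theorem needs only that this number is finite.

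\end{document}
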